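# Larger Random ReLU Networks Can Lose Linear Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for separating two classes by random ReLU features ask only that every layer be wide enough. For unbounded classes they assume pointed difference cones, which excludes recession directions common to both classes. We ask which architectures succeed when such directions are present. The answer is not monotone in the size of the network, even for two linearly separable convex sets.

At fixed depth, and for a connected set of shared directions, we prove a sharp threshold for the ratios of the layer widths. It is given by the probabilities that certain Gaussian fields stay positive on that set. Widening the first layer, or appending a layer, can take the limiting probability of separation from one to zero.

We also find the least width needed at large depth $L$. For two disjoint polyhedra whose common recession cone is pointed and has dimension $r\ge2$, separation with high probability requires width
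$$\exp\Big\{\big(4\sqrt{2\pi(r-1)}+o(1)\big)(\log L)^{3/2}\Big\},$$
and this width suffices. For $r\le1$, polynomial width is enough. Both results rest on an exact count of the linear constraints that each layer imposes on the layers after it.

## 1. Introduction

A random ReLU network is a feature map whose hidden parameters are drawn once and never trained. Such maps make bounded classes at positive distance linearly separable [5, 6]. Liu and Yang [11] extended this to possibly unbounded classes
$$S^+=\bigcup_{i=1}^{N_+}E_i^+,\qquad S^-=\bigcup_{j=1}^{N_-}E_j^-,\qquad \operatorname{dist}(S^+,S^-)>0,\tag{1}$$
with nonempty closed convex cells in $\mathbb R^d$. They assume that every cone $K_{ij}=\operatorname{cl}\operatorname{cone}(E_i^+-E_j^-)$ is pointed. In all these theorems the widths are constrained only from below, so adding neurons preserves the guarantee.

Pointedness can fail for very simple classes. The octants
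$$S^\pm=\{x\in\mathbb R^3:x_1\ge0,\ x_2\ge0,\ \pm x_3\ge1\}\tag{2}$$
are separated by a plane, but their difference cone is a half-space. Here the network only has to keep a separation that is already there. Which widths and depths do so?

The answer depends on the directions in which both classes extend to infinity. Write $\operatorname{rec}E$ for the recession cone of $E$, and put
$$R_{ij}=\operatorname{rec}E_i^+\cap\operatorname{rec}E_j^-,\qquad \Gamma=\bigcup_{i,j}R_{ij}\cap S^{d-1},\qquad r=\max_{i,j}\dim R_{ij}.$$
Since $\pm R_{ij}\subset K_{ij}$, pointedness forces $\Gamma=\varnothing$.

A separating readout must have zero asymptotic slope in every direction of $\Gamma$. A neuron that changes sign on $\Gamma$ creates a kink there, which has to be cancelled exactly. Only later neurons that are active on all of $\Gamma$ can take part in the cancellation. Each layer must therefore contain more such neurons than there are kinks in all earlier layers together.

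We develop this observation in three results.

1. **An exact neuron count.** For connected $\Gamma$, the inequality just described holds almost surely whenever a network separates the classes (Proposition 2.1).

2. **A sharp threshold for the width ratios.** At fixed depth, explicit linear inequalities in the widths determine whether the separation probability tends to one or to zero (Theorem 2.2). For (2), widths $(n,3n)$ succeed, while $(3n,3n)$ and $(n,3n,3n)$ fail.

3. **The width cost of depth.** When $r\ge2$, the least width at depth $L$ is $\exp\{\Theta((\log L)^{3/2})\}$. For polyhedral cells we determine the constant in the exponent (Theorem 2.3).

Section 2 states these results. Section 3 gives examples and discusses earlier work, and Section 4 concludes. All proofs are in the appendices.

## 2. ReLU Separation of Classes with Shared Recession Directions

Throughout, the classes are as in (1). The Gaussian width of a bounded set $T$ is $w(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$, where $g$ is standard Gaussian.

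### 2.1 Network model and a counting criterion

We use the model of [5, 11]. An *architecture* of depth $L$ consists of widths $n_1,\dots,n_L$ and bias radii $\lambda_1>0$ and $\lambda_2,\dots,\lambda_L\ge0$. The matrices $W_\ell$ have $N(0,1)$ entries, the vectors $b_\ell$ have entries uniform on $[-\lambda_\ell,\lambda_\ell]$, and all entries are independent. For $y=(x,s)\in\mathbb R^{d+1}$ let
$$F_0(y)=x,\qquad F_\ell(y)=\sqrt{2/n_\ell}\,\operatorname{ReLU}\big(W_\ell F_{\ell-1}(y)+s\,b_\ell\big).$$
These maps are positively homogeneous. The usual network is $F_\ell(x):=F_\ell(x,1)$. It *separates* the classes if there are $v$ and $\tau$ with
$$\pm\big(\langle v,F_L(x)\rangle+\tau\big)\ge1\qquad(x\in S^\pm).$$

Let $\Sigma=\{(x,s)\in S^d:s\ge0\}$, $\iota(x)=(x,1)/\|(x,1)\|$ and $X^\pm=\operatorname{cl}\iota(S^\pm)$. We identify $z\in S^{d-1}$ with $(z,0)\in\Sigma$. For a closed convex set $E$, taking the closure of $\iota(E)$ adds exactly the unit recession directions of $E$ [14, Theorem 8.2]. Hence
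$$X^+\cap X^-=\Gamma .$$
Put $N_t=\{y\in\Sigma:\operatorname{dist}(y,\Gamma)\le t\}$. We call the classes *admissible* if

- **(A1)** $\Gamma$ lies in an open hemisphere of $S^{d-1}$;
- **(A2)** for some $t>0$, an affine function $h$ satisfies $\pm h(x)\ge1$ for all $x\in S^\pm$ with $\iota(x)\in N_t$.

Both conditions are vacuous when $\Gamma=\varnothing$. Two single cells are admissible whenever their common recession cone contains no line.

A neuron is *positive* or *negative* on a set if its preactivation has that strict sign throughout the set. It *crosses* the set if its preactivation takes both signs there. Let $P_\ell$ be the number of neurons of layer $\ell$ that are positive on $\Gamma$, and $H_\ell$ the number that cross $\Gamma$. These counts do not depend on the biases.

**Proposition 2.1 (Neuron count).** *Let $\Gamma$ be nonempty and connected, and fix any architecture. Almost surely, if the network separates the classes, then the classes are admissible and*
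$$P_\ell>\dim\operatorname{span}\Gamma+\sum_{k<\ell}H_k\qquad(1\le\ell\le L).\tag{3}$$

Appendix A gives the proof and a partial converse. For connected $\Gamma$, the proposition shows that assuming admissibility loses nothing.

### 2.2 Separation at fixed and at growing depth

An infinitely wide ReLU layer without bias maps an angle $\theta$ to
$$f(\theta)=\arccos\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi};$$
see [3]. Let $Z_\ell$ be the continuous centered Gaussian field on $\Gamma$ with covariance $\cos f^{\circ(\ell-1)}(\angle(z,z'))$, and define
$$p_\ell=\mathbb P\{Z_\ell>0\text{ on }\Gamma\}.$$
Condition (A1) gives $p_1>0$. Since $f(\theta)\le\theta$, Slepian's inequality gives $p_1\le p_2\le\dots\le\frac12$.

**Theorem 2.2 (Sharp threshold).** *Let the classes be admissible, with $\Gamma$ nonempty and connected. Fix $L\ge2$ and the bias radii, and let $n\to\infty$ with $n_\ell/n\to\alpha_\ell\in(0,\infty)$. If*
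$$p_\ell\,\alpha_\ell>\sum_{k<\ell}(1-2p_k)\,\alpha_k\qquad\text{for every }2\le\ell\le L,\tag{4}$$
*then the probability of separation tends to one. If the opposite strict inequality holds for some $\ell$, it tends to zero.*

This is proved in Appendix B. For two layers, the critical value of $n_2/n_1$ is
$$\rho_*=\frac{1-2p_1}{p_2}.$$
It depends only on $\Gamma$. The gap between the classes, the number of cells and the bias radii do not affect it.

We next let the depth grow. Let $\mathcal W_\eta(L)$ be the least $n$ such that some architecture of depth $L$, with all widths at most $n$, separates the classes with probability at least $1-\eta$. Connectedness of $\Gamma$ is not needed below.

**Theorem 2.3 (Width cost of depth).** *Let the classes be admissible.*

*(i) Suppose that $\Gamma=\varnothing$, or that $r=1$ and the cells are polyhedra. There is a constant $C$ such that, for each $\eta\in(0,1)$, $\mathcal W_\eta(L)\le L^C$ for all large $L$.*

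*(ii) Suppose that $r\ge2$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$,*
$$4\sqrt{2\pi(r-1)}\le\liminf_{L\to\infty}\frac{\log\mathcal W_\eta(L)}{(\log L)^{3/2}}\le\limsup_{L\to\infty}\frac{\log\mathcal W_\eta(L)}{(\log L)^{3/2}}\le4\sqrt{2\pi d}.$$

*(iii) If the cells in (ii) are polyhedra, the limit exists and equals $4\sqrt{2\pi(r-1)}$.*

Appendix C contains the proof. The lower bound covers all choices of widths and bias radii.

The exponent arises as follows. After $k$ wide layers, the normalized image of $\Gamma$ resembles a regular simplex with $k^{r-1}$ vertices and edge length $3\pi/k$. A random hyperplane through the origin meets it with probability about $q_k=3\sqrt{2\pi(r-1)\log k}/k$. About half of the neurons are positive on $\Gamma$, so (3) forces the width to grow by a factor of about $1+2q_k$ at layer $k$. Summing $2q_k$ gives the exponent.

## 3. Geometric Examples and Comparison

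### 3.1 Failure under widening and deepening

**Example 3.1 (Two octants).** *For the classes (2), $1.65<\rho_*\le2$. As $n\to\infty$, the separation probability tends to one for widths $(n,3n)$, and to zero for widths $(3n,3n)$ and $(n,3n,3n)$. For small $\eta$,*
$$\mathcal W_\eta(L)=\exp\big\{(4\sqrt{2\pi}+o(1))(\log L)^{3/2}\big\}.$$

The two-layer architectures $(n,3n)$ and $(3n,3n)$ have the same limiting kernel. Its reproducing-kernel Hilbert space contains the separator $x\mapsto x_3$ (Appendix B.2). The infinite-width model therefore cannot detect the threshold.

### 3.2 Equal widths and Gaussian width

**Proposition 3.2.** *In the setting of Theorem 2.2, the following hold.*

*(i) If $\Gamma$ has more than one point, then at every sufficiently large fixed depth, networks of common width $n$ separate with probability tending to zero as $n\to\infty$.*

*(ii) The critical ratio satisfies $\rho_*\ge\exp\{w(\Gamma)^2/4\}-2$.*

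The example and the proposition are verified in Appendix B.3. In [11], the required widths are quadratic in a Gaussian width. Part (ii) shows that shared directions force a ratio of widths that is exponential in a squared Gaussian width.

### 3.3 Comparison with earlier work

**Separation by random layers.** The closest work is [11]. Besides its theorem for pointed cones, it gives three planar strips that no random network separates, because the network is affine far out along their common direction. Proposition 2.1 starts from that observation and counts the constraints produced by a continuum of directions. Away from $\Gamma$, we use last-layer neurons that are active on part of one class and vanish on the other, an idea taken from [5].

| Work | Classes | Layers | Condition on the widths |
|---|---|---|---|
| Dirksen et al. [5] | Bounded | Two | Each large enough |
| Ghosal et al. [6] | Bounded | One | Large enough |
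| Liu and Yang [11] | Pointed difference cones | Two | Each large enough; sharp order in Gaussian width |
| Theorem 2.2 | Admissible, $\Gamma$ connected | Any fixed $L\ge2$ | Sharp threshold for the ratios |
| Theorem 2.3 | Admissible | $L\to\infty$ | Least width; sharp exponent for polyhedra with $r\ge2$ |

**Angles in deep networks.** The rate $f^{\circ k}(\theta)\sim3\pi/k$ appears in [9, Proposition 1]. Uniform finite-width angle estimates are given in [2, 7, 12]. Lemma C.1 is a variant for widths that grow from layer to layer, and it uses the union bound over linear pieces from [7]. Widths polynomial in $L$ suffice for kernel concentration [2] and for stable recovery of the input [12]. Theorem 2.3 shows that they do not suffice to preserve linear separability.

**Kinks.** The fact that the kinks of generic neurons cannot cancel one another underlies work on identifiability, such as [13]. We use it to compute the dimension of the span of the features on $\Gamma$.

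## 4. Conclusions

When two classes share a continuum of recession directions, each random layer imposes constraints on all later layers. This gives a sharp threshold for the width ratios at fixed depth and a superpolynomial width requirement at large depth.

We have not estimated the normalized margin or treated equality in (4). The threshold for disconnected $\Gamma$ and the exact constant for nonpolyhedral cells also remain open.

## Appendix A. Proofs of the counting criteria

We use Gaussian concentration and the inequalities of Slepian and Sudakov–Fernique in their standard forms [15]. Row $a$ of $W_\ell$ is denoted by $g_{\ell,a}$.

### A.1 The necessary count

**Lemma A.1.** *Let $G_1,\dots,G_n$ be independent copies of a continuous centered Gaussian field on a compact metric space $T$, with positive variance at every point. Then $\min_T\max_aG_a\ne0$ almost surely.*

*Proof.* Cover $T$ by finitely many compact sets $T'$, each with a point $t'$ such that $\operatorname{Cov}(G_1(\cdot),G_1(t'))>0$ on $T'$. Write $G_a=G_a(t')\psi+G_a'$, where $\psi>0$ on $T'$ and $G_a'$ is independent of $G_a(t')$. Adding the same positive number to all the variables $G_a(t')$ strictly increases $\min_{T'}\max_aG_a$. By Fubini's theorem, this minimum is almost surely nonzero. The minimum over $T$ is one of these finitely many minima. ∎

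*Proof of Proposition 2.1.* Let $Y_\ell=\operatorname{span}F_\ell(\Gamma)$.

**One layer.** Condition on the first $\ell-1$ layers, and suppose that $F_{\ell-1}$ has no zero on $\Gamma$. This holds for $\ell=1$. Almost surely, layer $\ell$ has the following properties.

- (a) Every neuron is positive on $\Gamma$, negative on $\Gamma$, or crosses $\Gamma$.
- (b) Either $F_\ell$ has no zero on $\Gamma$, or all preactivations are negative at some point of $\Gamma$.
- (c) Any $\dim Y_{\ell-1}$ or fewer rows have linearly independent projections onto $Y_{\ell-1}$.
- (d) If $v\perp Y_\ell$, then $v_a=0$ for every crossing neuron $a$.

Properties (a) and (b) follow from Lemma A.1, and (c) holds because Gaussian vectors are in general position.

For (d), intersect the cones $R_{ij}$ with the closed coordinate orthants. This writes $\Gamma$ as a finite union of spherical sections $\Gamma_m$ of pointed closed convex cones. Choose a countable dense set $Q\subset\Gamma$ that meets every nonempty $\Gamma_m\cap\Gamma_{m'}$. Since $\Gamma$ is connected, any two points of $Q$ are joined by a finite chain in $Q$ whose consecutive points lie in a common $\Gamma_m$.

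The segment between consecutive points consists of positive multiples of points of $\Gamma$. Its image under $F_{\ell-1}$ is a polygonal path that avoids $0$. The edges $[u,u']$ of all these paths form a countable family independent of $W_\ell$. Almost surely, no row is orthogonal to an endpoint of an edge. Also, whenever $u,u'$ are linearly independent, any two rows have independent restrictions to $\operatorname{span}\{u,u'\}$.

If neuron $a$ crosses $\Gamma$, then $\langle g_{\ell,a},\cdot\rangle$ has opposite signs at the ends of some edge. These ends are linearly independent, since the edge avoids $0$. At the point of the edge where $\langle g_{\ell,a},\cdot\rangle$ vanishes, no other row vanishes. So in the sum $\sum_{a'}v_{a'}\operatorname{ReLU}\langle g_{\ell,a'},\cdot\rangle$, only term $a$ can have a kink there. If $v\perp Y_\ell$, this sum is zero along the edge, and hence $v_a=0$.

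**All layers.** Suppose that $h=\langle v,F_L\rangle+\tau$ separates the classes. Every neighborhood of a point of $\Gamma$ meets both $\iota(S^+)$ and $\iota(S^-)$. The second alternative in (b) would therefore give $F_\ell(x^+)=F_\ell(x^-)=0$ for some $x^\pm\in S^\pm$, which is impossible. By induction, no $F_\ell$ has a zero on $\Gamma$, and (a)–(d) hold in every layer.

By (a) and (d), $Y_\ell^\perp$ consists of the vectors $v'$ that vanish on crossing neurons and satisfy $\sum_{a\text{ positive}}v'_ag_{\ell,a}\perp Y_{\ell-1}$. With (c), this gives
$$\dim Y_\ell=H_\ell+\min\{P_\ell,\dim Y_{\ell-1}\}.\tag{5}$$

For $z\in\Gamma$, each class contains a ray $\{x^\pm+tz:t\ge0\}$. Along both rays, $h/t\to\langle v,F_L(z,0)\rangle$. This limit is both nonnegative and nonpositive, so $v\perp Y_L$. Define
$$v^{(L)}=v,\qquad v^{(\ell-1)}=\sqrt{2/n_\ell}\sum_{a\text{ positive}}v^{(\ell)}_ag_{\ell,a}.$$
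Then $v^{(\ell)}\perp Y_\ell$ for every $\ell$.

Choose $t>0$ so that all noncrossing neurons keep their signs on $N_t$. On $U=\iota^{-1}(N_t)$, the functions $\langle v^{(\ell)},F_\ell(x)\rangle$ and $\langle v^{(\ell-1)},F_{\ell-1}(x)\rangle$ differ by a constant. Thus $h(x)=\langle v^{(0)},x\rangle+\text{const}$ on $U$, which proves (A2). Since $U$ meets both classes, $v^{(0)}\ne0$.

If $P_\ell\le\dim Y_{\ell-1}$ for some $\ell$, then (c) forces $v^{(\ell-1)}=0$ and hence $v^{(0)}=0$. So $P_\ell>\dim Y_{\ell-1}$ for all $\ell$, and (5) yields (3). Finally, $P_1>0$ gives (A1). ∎

### A.2 A sufficient count

Let $P_\ell(N)$ count the neurons of layer $\ell$ that are positive on $N$. Let $H_\ell(N)$ count those that are neither positive nor negative on $N$. A neuron of layer $L$ is a *witness* for $y\in X^\pm$ if its preactivation is positive at $y$ and negative on $X^\mp$.

**Lemma A.2.** *Suppose (A2) holds for $t$, and put $N=N_t$. Almost surely, the network separates the classes if*
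$$P_\ell(N)\ge d+\sum_{k<\ell}H_k(N)\qquad(1\le\ell\le L)\tag{6}$$
*and every $y\in X^+\cup X^-$ with $\operatorname{dist}(y,\Gamma)\ge t$ has a witness. If $\Gamma=\varnothing$, it suffices that every point of $X^+\cup X^-$ has a witness.*

*Proof.* Consider functions on $N$ modulo multiples of the coordinate $s$, and let $V_\ell$ be the span of the coordinates of $F_\ell$. Then $\dim V_0\le d$ and $\dim V_\ell\le\dim V_{\ell-1}+H_\ell(N)$.

Given the earlier layers, the preactivations of layer $\ell$ are independent nondegenerate Gaussian elements of $V_{\ell-1}$. Almost surely, any $\dim V_{\ell-1}$ of them span this space. By (6), at least that many are unchanged by ReLU on $N$. Hence $V_0\subset V_1\subset\dots\subset V_L$. So some function $\tilde h(y)=\langle v,F_L(y)\rangle+\tau s$ agrees on $N$ with the homogeneous extension of the function $h$ in (A2). If $\Gamma=\varnothing$, take $\tilde h=0$.

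Let $\beta^\pm\ge0$ be the sum of the outputs of the last-layer neurons that are negative on $X^\mp$. It vanishes on $X^\mp$ and is positive on the compact set $\{y\in X^\pm:\operatorname{dist}(y,\Gamma)\ge t\}$. For large $M$, we have $\pm\big(\tilde h+M(\beta^+-\beta^-)\big)\ge1$ on this set. By homogeneity and $\|(x,1)\|\ge1$, the same inequality holds at the corresponding inputs $x$. At the remaining inputs $x\in S^\pm$, we have $\pm h(x)\ge1$, and the added term has the correct sign. ∎

## Appendix B. Proof of the sharp threshold

### B.1 Limiting frequencies of neurons

Extend $Z_\ell$ to $\Sigma$ as follows. Put $k_0(y,y')=\langle x,x'\rangle$. Let $U_\ell$ be centered Gaussian with covariance $k_{\ell-1}$, let $b$ be independent and uniform on $[-\lambda_\ell,\lambda_\ell]$, and set
$$Z_\ell(y)=U_\ell(y)+sb,\qquad k_\ell(y,y')=2\,\mathbb E\big[\operatorname{ReLU}Z_\ell(y)\operatorname{ReLU}Z_\ell(y')\big].$$
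On $\Gamma$, this agrees with the earlier definition. We need the following form of the Gaussian-process limit; compare [8].

**Lemma B.1.** *Let $O\subset C(\Sigma)$ be open and $\varepsilon>0$. With probability tending to one, at least a fraction $\mathbb P\{Z_\ell\in O\}-\varepsilon$ of the preactivations of layer $\ell$ lie in $O$.*

*Proof.* Induction on $\ell$ and the conditional Chebyshev inequality give $\langle F_\ell(y),F_\ell(y')\rangle\to k_\ell(y,y')$ in probability, for each pair $y,y'$. The widths are proportional, so $\|W_\ell\|_{\rm op}\le C\sqrt{n_\ell}$ for all $\ell$ with probability tending to one. On this event, all $F_\ell$ have a fixed Lipschitz bound.

Every subsequence therefore has a further subsequence along which, almost surely, this bound eventually holds and the inner products converge for all pairs. Along it, the conditional laws of a preactivation given the earlier layers are tight in $C(\Sigma)$, by Kolmogorov's criterion. They converge weakly to the law of $Z_\ell$. The neurons of a layer are conditionally independent, so the portmanteau theorem and Hoeffding's inequality finish the proof. ∎

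### B.2 Proof of Theorem 2.2

**Failure.** The functions that are positive on $\Gamma$, negative on $\Gamma$, or take both signs on $\Gamma$ form three disjoint open sets. By Lemma A.1 and symmetry, $Z_\ell$ lies in them with probabilities $p_\ell$, $p_\ell$ and $1-2p_\ell$. These sum to one, so Lemma B.1 gives
$$P_\ell/n_\ell\to p_\ell,\qquad H_\ell/n_\ell\to1-2p_\ell$$
in probability. If one inequality in (4) is strictly reversed, then (3) fails with probability tending to one.

**Success near $\Gamma$.** By continuity, $\mathbb P\{Z_\ell>0\text{ on }N_t\}\uparrow p_\ell$ as $t\downarrow0$, and likewise for the negative sign. By (4), $p_1>0$ and Lemma B.1, we can fix $t$ so small that (A2) holds and (6) has probability tending to one.

**Witnesses.** Let $\mathcal H_\ell$ be the reproducing-kernel Hilbert space of $k_\ell$. For $\ell\ge1$, it consists of the functions $\mathbb E[\xi\operatorname{ReLU}Z_\ell(\cdot)]$ with $\xi\in L^2$. Every element of $\mathcal H_{\ell-1}$ has the form $\mathbb E[\xi U_\ell(\cdot)]$, with $\xi$ in the closed linear span of $U_\ell$. For such $\xi$, the symmetry $(U_\ell,b)\mapsto(-U_\ell,-b)$ gives
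$$\mathbb E[\xi\operatorname{ReLU}Z_\ell]=\tfrac12\mathbb E[\xi Z_\ell]=\tfrac12\mathbb E[\xi U_\ell].$$
Thus $\mathcal H_0\subset\mathcal H_1\subset\cdots$.

The support of a centered Gaussian measure on a separable Banach space is the closure of its reproducing-kernel Hilbert space [1, Theorem 3.6.1]. Since $L\ge2$ and $0$ is in the support of $b$, the support of $Z_L$ contains the uniform closure of $\mathcal H_1$.

Now $Z_1(y)=\langle\omega,y\rangle$, where $\omega$ has positive density near $0\in\mathbb R^{d+1}$. Concentrating $\xi$ near one value of $\omega$ and rescaling shows that this closure contains $\operatorname{ReLU}\langle\omega_0,\cdot\rangle$ for every $\omega_0$. It therefore contains the linear functions. Averaging over $\omega_0\in S^d$ shows that it also contains the constants.

Let $y\in X^\pm\setminus\Gamma$. For small $\varepsilon>0$, the function $\langle y,\cdot\rangle-1+\varepsilon$ is negative on $X^\mp$ and positive on a closed ball about $y$. These sign conditions define an open set that meets the support of $Z_L$. By Lemma B.1, with probability tending to one, some neuron satisfies them. Finitely many such balls cover $\{y\in X^\pm:\operatorname{dist}(y,\Gamma)\ge t\}$, so Lemma A.2 applies. ∎

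### B.3 Proofs of Example 3.1 and Proposition 3.2

If two points of $\Gamma$ are at angle $\vartheta$, the probability of opposite signs at these points gives
$$1-2p_k\ge f^{\circ(k-1)}(\vartheta)/\pi.\tag{7}$$

For (2), $\Gamma$ is a quarter circle, so $r=2$ and $p_1=1/4$. Since $f(\pi/2)=\arccos(1/\pi)$, (7) gives $1/4\le p_2<0.302$. Hence $1.65<\rho_*\le2$. For widths $(n,3n,3n)$ and $\ell=3$, the left side of (4) is at most $1.5$, and the right side exceeds $1.68$. Theorems 2.2 and 2.3 now give the example.

For $\vartheta>0$, the right side of (7) is asymptotic to $3/k$ [9]. Its sum diverges while $p_\ell\le1/2$, which proves Proposition 3.2(i).

For (ii), note that $\cos f(\theta)$ is a convex function of $\cos\theta$, with values $0$ and $1$ at the endpoints. Hence $1-\cos f(\theta)\ge(1-\cos\theta)/2$. Sudakov–Fernique gives $\mathbb E\max_\Gamma Z_2\ge w(\Gamma)/\sqrt2$. By symmetry and Gaussian concentration, $p_1\le e^{-w(\Gamma)^2/2}$ and $p_2\le e^{-w(\Gamma)^2/4}$. Substituting these bounds into $\rho_*$ proves (ii). ∎

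## Appendix C. Proof of the depth bounds

In this appendix, positive constants $c,C$ and all $o(1)$ terms are deterministic. They may depend on $d$ and the classes, but not on the architecture.

### C.1 Uniform angle estimates

Take $\lambda_1=1$ and $\lambda_k=0$ for $k\ge2$. On the whole sphere $S^d$, let $\phi_k=F_k/\|F_k\|$, and let $\theta_k(y,y')$ be the angle between $\phi_k(y)$ and $\phi_k(y')$.

**Lemma C.1.** *Let $\nu$ exceed a constant depending on $d$. Suppose that $n_k\ge\nu k^6$ for $k\le\ell$, and that $n_j\le n_k^2$ for $j<k\le\ell$. With probability at least $1-\exp(-c\nu^{1/5})$, the following hold for every $k\le\ell$.*

*(i) $F_k$ has no zero on $S^d$, and some unit vector has inner product at least $c$ with every point of $\phi_k(S^d)$.*

*(ii) For all distinct $y,y'\in S^d$, there are numbers $A$ and $B$ with*
$$\frac1{\theta_k(y,y')}=\frac A{\|y-y'\|}+B,\qquad c\le A\le C,\quad B\ge0,\quad\Big|B-\frac k{3\pi}\Big|\le Ck^{4/5}.\tag{8}$$

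Let $\Omega_\ell$ be the event that these conclusions hold for all $k\le\ell$, and let $\Omega_0$ be the sure event. The event $\Omega_\ell$ depends only on the first $\ell$ layers. On $\Omega_k$, the map $\phi_k$ is $C$-Lipschitz and $\theta_k\le(1+o(1))3\pi/k$.

*Proof.* We use the Vapnik–Chervonenkis inequality [4, Chapters 12–13]. For a class of sets of VC dimension $V$, the empirical frequencies of $n$ independent samples are uniformly within $u$ of their probabilities, except with probability at most $8(n+1)^Ve^{-nu^2/32}$.

**The first layer.** Let $\omega$ be a row of $(W_1,b_1)$. Take distinct $y,y'\in\mathbb R^{d+1}$ with $\|y\|\ge\|y'\|$. The unit vectors $u=y/\|y\|$ and $u'=(y-y')/\|y-y'\|$ satisfy $\langle u,u'\rangle\ge0$. The set
$$\{\omega:\langle\omega,u\rangle\ge\tfrac14,\ \langle\omega,u'\rangle\ge\tfrac14\}$$
contains the ball of radius $1/10$ about $(u+u')/(2\|u+u'\|)$, so it has probability at least $c$. For $\omega$ in this set,
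$$\operatorname{ReLU}\langle\omega,y\rangle-\operatorname{ReLU}\langle\omega,y'\rangle=\min\{\langle\omega,y\rangle,\langle\omega,y-y'\rangle\}\ge\|y-y'\|/8.$$
Except with probability $e^{-cn_1}$, every such set contains at least $cn_1$ rows, and $\|(W_1,b_1)\|_{\rm op}\le3\sqrt{n_1}$. Then $F_1$ is bi-Lipschitz on $\mathbb R^{d+1}$, with constants depending only on $d$.

For unit $y,y'$ and $a,a'>0$, we have $\|ay-a'y'\|\ge\sqrt{aa'}\,\|y-y'\|$. By homogeneity, it follows that $c\|y-y'\|\le\theta_1(y,y')\le C\|y-y'\|$. Taking $y'=0$ above proves (i) for $k=1$, with the vector $(1,\dots,1)/\sqrt{n_1}$.

**One layer on a subspace.** Fix a subspace of dimension at most $2d+2$, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors in it. For unit vectors $u,u'$ in the subspace at angle $\theta\in(0,\pi/2]$, put
$$\xi(g)=\operatorname{ReLU}\langle g,u\rangle,\qquad\zeta(g)=\big(\operatorname{ReLU}\langle g,u'\rangle-\xi(g)\big)/\theta .$$
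Both are bounded in absolute value by $\|g\|$. Let $M$ be the empirical $2\times2$ Gram matrix of $(\xi,\zeta)$.

The superlevel sets of $\xi^2$, $\pm\xi\zeta$ and $\zeta^2$ are Boolean combinations of boundedly many quadratic inequalities in $g$. Their VC dimension is therefore bounded in terms of $d$. For large $n$, except with probability $\exp(-cn^{1/5})$, all their empirical frequencies are accurate to $n^{-2/5}$ and all $\|g_a\|^2\le n^{1/5}$. Integrating over the levels up to $n^{1/5}$ gives $\|M-\mathbb EM\|\le Cn^{-1/5}$, uniformly in $u,u'$. The part of the expectation above that level is exponentially small.

The angle $\theta'$ between the two output vectors satisfies
$$\tan\theta'=\frac{\theta\sqrt{\det M}}{M_{11}+\theta M_{12}}.$$
With $\mathbb EM$ in place of $M$, the denominator is $\frac12\cos f(\theta)\ge1/(2\pi)$, and the square root is $\sin f(\theta)/(2\theta)\ge c$. So the outputs are nonzero and $\tan\theta'=(1+O(n^{-1/5}))\tan f(\theta)$. Since $\log\arctan(e^t)$ is $1$-Lipschitz in $t$,
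$$\big|\log(\theta'/f(\theta))\big|\le Cn^{-1/5}.\tag{9}$$

**Iteration.** Let $k\ge2$, and condition on the earlier layers. The space $\mathbb R^{d+1}$ is covered by at most $\prod_{j<k}(n_j+1)^{d+1}$ cones on which $F_{k-1}$ is linear. So every pair of values of $F_{k-1}$ lies in one of at most
$$\exp(Ck\log n_k)\le\exp(Cn_k^{1/6}\log n_k)$$
subspaces of dimension at most $2d+2$. Also $\theta_{k-1}\le\pi/2$, because the features are nonnegative. Thus (9) holds for all pairs, except with probability $\exp(-cn_k^{1/5})$. These failure probabilities sum to at most $\exp(-c\nu^{1/5})$.

For large $\nu$, we obtain $\theta_k=e^{\varepsilon_k}f(\theta_{k-1})$ with $|\varepsilon_k|\le k^{-6/5}/5$. In particular, $\theta_k\le1.4<\pi/2$. This proves (i), with any point of $\phi_k(S^d)$ as the unit vector.

On $(0,\pi/2]$, we have $0<f(\theta)<\theta$ and $f(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. So $\chi(\theta)=1/f(\theta)-1/\theta$ is bounded below by a positive constant and equals $1/(3\pi)+O(\theta)$. The recursion gives
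$$\frac1{\theta_k}=\frac{e^{-(\varepsilon_2+\dots+\varepsilon_k)}}{\theta_1}+\sum_{j=2}^ke^{-(\varepsilon_j+\dots+\varepsilon_k)}\chi(\theta_{j-1}).$$
Since $\sum_j|\varepsilon_j|\le1$, this first shows that $\theta_k\le C/k$. The $j$th summand is then $1/(3\pi)+O(j^{-1/5})$, and (8) follows. ∎

### C.2 The probability of crossing

For a compact set $T$ of unit vectors, put $q(T)=1-2\,\mathbb P\{\langle g,\cdot\rangle>0\text{ on }T\}$. By Lemma A.1, this is the probability that $\langle g,\cdot\rangle$ takes both signs on $T$.

**Lemma C.2.** *As $w(T)\to0$, we have $q(T)=(\sqrt{2/\pi}+o(1))\,w(T)$, uniformly in the ambient dimension.*

*Proof.* The diameter of $T$ is at most $\sqrt{2\pi}\,w(T)$. Fix $e\in T$ and set $\tilde u=u/\langle u,e\rangle-e\in e^\perp$. This map changes distances in $T$ by a factor $1+o(1)$.

Let $M=\max_{u\in T}\langle g,\tilde u\rangle\ge0$. Sudakov–Fernique gives $\mathbb EM=(1+o(1))w(T)$, and concentration gives $\mathbb EM^3\le Cw(T)^3$. The variable $\gamma=\langle g,e\rangle$ is independent of $M$, and $\langle g,\cdot\rangle<0$ on $T$ exactly when $\gamma<-M$. Hence
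$$q(T)=\mathbb P\{|\gamma|\le M\}=\sqrt{2/\pi}\,\mathbb EM+O(\mathbb EM^3).\qquad∎$$

For $m\ge1$, define
$$q_k(m)=\frac{3\sqrt{2\pi m\log k}}k,\qquad\text{so that}\qquad2\sum_{k\le L}q_k(m)\sim4\sqrt{2\pi m}\,(\log L)^{3/2}.\tag{10}$$

**Lemma C.3.** *On $\Omega_k$, the following hold as $k\to\infty$.*

*(i) If a compact set $T\subset S^d$ is covered by $k^m(\log k)^C$ balls of radius $1/(k\log k)$ centered on $S^d$, then*
$$w(\phi_k(T))\le(1+o(1))\frac{3\pi\sqrt{m\log k}}k,\qquad q(\phi_k(T))\le(1+o(1))\,q_k(m).$$

*(ii) If $T$ is the spherical section of a fixed closed convex cone of dimension $r\ge2$, then $q(\phi_k(T))\ge(1-o(1))\,q_k(r-1)$.*

*Proof.* Put $\sigma=3\pi/k$. The expected maximum of $J$ independent $N(0,\sigma^2/2)$ variables is at most $\sigma\sqrt{\log J}$, and is asymptotic to this as $J\to\infty$.

(i) The images of the centers have mutual distances at most $(1+o(1))\sigma$. By Sudakov–Fernique, their Gaussian width is at most $(1+o(1))\sigma\sqrt{m\log k}$. Let $\rho=1/(k\log k)$. Since $\phi_k$ is $C$-Lipschitz, the oscillation of $\langle g,\phi_k\rangle$ on one ball has mean at most $C\rho$ and is a $C\rho$-Lipschitz function of $g$. By concentration, the largest of these oscillations has mean at most $C\rho\sqrt{\log k}=o(\sigma)$. This proves the width bound, and Lemma C.2 gives the bound on $q$.

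(ii) The set $T$ contains $k^{r-1-o(1)}$ points at mutual distances at least $(\log k)/k$. By (8), their images have mutual distances at least $(1-o(1))\sigma$. Sudakov–Fernique gives
$$w(\phi_k(T))\ge(1-o(1))\,\sigma\sqrt{(r-1)\log k}.$$
By (i) with $m=d$, this width tends to zero, so Lemma C.2 applies. ∎

### C.3 The lower bound

Keep one pair of cells with $\dim R_{ij}=r\ge2$ and discard the others. A network that separates the classes also separates this pair. The new set $\Gamma$ is connected, so Proposition 2.1 applies.

The counts $P_\ell$ and $H_\ell$ depend only on the weights. We may therefore study them in an auxiliary network with the same weights and the biases of Section C.1. There are deterministic numbers $a_k$, with
$$a_k\ge c/k,\qquad a_k\sim q_k(r-1),$$
such that, on $\Omega_{k-1}$, a neuron of layer $k$ crosses $\Gamma$ with conditional probability at least $a_k$. The first bound comes from (8) applied to two fixed points of $\Gamma$, and the second from Lemma C.3(ii). Put $m_\ell=\sum_{k\le\ell}a_kn_k$.

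Consider an architecture that separates with probability at least $1/2$ and has $n_1\ge n_*$, where $n_*$ is a large constant. We claim that
$$n_{\ell+1}\ge2m_\ell-14\sqrt{m_\ell}\ge m_\ell\qquad(1\le\ell<L).\tag{11}$$
The second inequality holds as soon as $a_1n_*\ge196$.

Assume (11) for all indices below $\ell$. Then $n_k\ge m_{k-1}$ and $m_k\ge(1+a_k)m_{k-1}$ for $2\le k\le\ell$. Since $ka_k\to\infty$, this gives $n_k\ge cn_1k^6$. For $j<k\le\ell$, it also gives
$$n_j\le m_{k-1}/a_j\le Ckn_k\le n_k^2,$$
provided $n_*$ is large. Lemma C.1 then yields $\mathbb P(\Omega_\ell)\ge9/10$. The required size of $n_*$ does not depend on $\ell$.

On $\Omega_{k-1}$, thin the crossing neurons of layer $k$ so that each neuron is retained with conditional probability exactly $a_k$. Off $\Omega_{k-1}$, retain neurons by fresh coin flips with that probability. This produces independent $\operatorname{Bin}(n_k,a_k)$ variables $B_k$ with $B_k\le H_k$ on $\Omega_\ell$. By Chebyshev's inequality,
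$$\sum_{k\le\ell}B_k\ge m_\ell-4\sqrt{m_\ell}$$
with probability at least $15/16$.

The count $P_{\ell+1}$ is at most the number of neurons positive at one fixed point of $\Gamma$. Hence $P_{\ell+1}\le n_{\ell+1}/2+2\sqrt{n_{\ell+1}}$ with probability at least $15/16$. These two events, $\Omega_\ell$ and separation occur together with positive probability. By (3),
$$n_{\ell+1}/2+2\sqrt{n_{\ell+1}}>m_\ell-4\sqrt{m_\ell}.$$
If $n_{\ell+1}\le2m_\ell$, this implies (11), and otherwise (11) is immediate. The induction is complete.

Since $m_\ell\ge c\ell^6$, (11) gives $m_{\ell+1}\ge\big(1+(2-o(1))a_{\ell+1}\big)m_\ell$. By (10),
$$\log n_L\ge\log m_{L-1}\ge\big(4\sqrt{2\pi(r-1)}-o(1)\big)(\log L)^{3/2}.$$

Finally, with probability $2^{-n_1}$ all first-layer neurons are negative at a fixed point of $\Gamma$. Then $P_1=0$ and separation fails. A failure probability of at most $\eta_0=2^{-n_*}$ therefore forces $n_1\ge n_*$. This proves the lower bound in Theorem 2.3. ∎

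### C.4 The upper bounds

We use the biases of Section C.1 and verify the hypotheses of Lemma A.2 with probability tending to one. Let $D\ge7$ be an integer, fixed at the end. If $\Gamma=\varnothing$, take every width equal to $L^D$. Then $\mathbb P(\Omega_L)\to1$, (12) below holds by compactness, and only the witnesses are needed. Otherwise we proceed as follows.

**The neighborhood.** For general cells, fix a small $t>0$. For polyhedral cells, take $t=1/L$. Put $N=N_t$. For large $L$, (A2) holds for this $t$, and by (A1) a first-layer neuron is positive on $N$ with probability at least $c$. Moreover,
$$y\in X^\pm,\quad\operatorname{dist}(y,\Gamma)\ge t\quad\Longrightarrow\quad\operatorname{dist}(y,X^\mp)\ge c/L.\tag{12}$$
For fixed $t$, this follows from compactness.

For polyhedra, let $A$ and $A'$ be the closed cones generated by $E_i^+\times\{1\}$ and $E_j^-\times\{1\}$. They are polyhedral, and $A\cap A'=R_{ij}\times\{0\}$. Hoffman's error bound [10] gives $\operatorname{dist}(y,A\cap A')\le C\operatorname{dist}(y,A')$ for $y\in A$. For unit $y$, the left side is at least $\min\{1,\operatorname{dist}(y,\Gamma)/2\}$. The same holds with $A$ and $A'$ exchanged, which proves (12).

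**The widths.** On $\Omega_{k-1}$, a neuron of layer $k$ is positive on $N$ with conditional probability at least $c$. For $k\ge2$, to see this, split its weight vector along the unit vector of Lemma C.1(i). Since $\phi_{k-1}$ is $C$-Lipschitz, the orthogonal part has inner products at most $C$ in absolute value with all of $\phi_{k-1}(S^d)$, with probability at least $1/2$. Independently, the parallel component is large enough to dominate with probability at least $c$.

Consequently, there are numbers $\delta_k\le1-c$, independent of $L$ and $D$, with the following property. On $\Omega_{k-1}$, a neuron of layer $k\le L$ is neither positive nor negative on $N$ with conditional probability at most $\delta_k-c/k$. We can choose them as follows.

- In general, $\delta_k\sim q_k(d)$, by Lemma C.3(i).
- For polyhedra with $r\ge2$, $\delta_k\sim q_k(r-1)$. Indeed, $t\le1/k$, so $N$ is covered by $Ck^{r-1}$ balls of radius $2/k$, and Lemma C.3(i) applies with $m=r-1$.
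- For polyhedra with $r=1$, $\delta_k=O(1/k)$. Here $N$ is covered by boundedly many balls of radius $1/k$, so $w(\phi_k(N))\le C/k$, and Lemma C.2 applies.

Define
$$n_1=L^D,\qquad m_\ell=\sum_{k\le\ell}\delta_kn_k,\qquad n_\ell=\Big\lceil\frac{2m_{\ell-1}}{1-\delta_\ell}\Big\rceil\quad(\ell\ge2).$$
Then $n_k\ge cL^D$, and $n_j\le CLn_k\le n_k^2$ for $j<k$. Lemma C.1 gives $\mathbb P(\Omega_L)\to1$. By symmetry, Hoeffding's inequality and a union bound over the layers, with probability tending to one,
$$H_\ell(N)+d\le\delta_\ell n_\ell,\qquad P_\ell(N)\ge\tfrac12(1-\delta_\ell)n_\ell\qquad(1\le\ell\le L).$$
These inequalities imply (6). Since $m_\ell\le\frac{1+\delta_\ell}{1-\delta_\ell}m_{\ell-1}+1$, we also have
$$\max_{\ell\le L}n_\ell\le CL^D\prod_{k\le L}\frac{1+\delta_k}{1-\delta_k}.$$
By (10), the three choices of $\delta_k$ give the widths stated in Theorem 2.3.

**The witnesses.** Condition on the first $L-1$ layers, on the event $\Omega_{L-1}$. Write $\phi=\phi_{L-1}$, $\sigma=3\pi/L$ and $e=\phi(0,-1)$. For $y\in\Sigma$, put
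$$\psi(y)=\frac{\phi(y)}{\langle\phi(y),e\rangle}-e\in e^\perp.$$
Every point of $\Sigma$ is at distance at least $\sqrt2$ from $(0,-1)$. So (8) gives, uniformly on $\Sigma$,
$$\|\psi(y)\|=(1+o(1))\sigma,\qquad\|\psi(y)-\psi(y')\|=(1+o(1))\,\theta_{L-1}(y,y').$$

Fix $y\in X^\pm$ as in (12). For $y'\in X^\mp$, (8) and (12) give $\theta_{L-1}(y,y')\ge c\sigma$. Therefore
$$2\langle\psi(y),\psi(y)-\psi(y')\rangle=\|\psi(y)\|^2-\|\psi(y')\|^2+\|\psi(y)-\psi(y')\|^2\ge c\sigma^2.$$
Let $\mathcal B$ be the ball of radius $L^{-2}$ about $y$ in $\Sigma$. On it, $\psi$ varies by $o(\sigma)$. With $u=\psi(y)/\|\psi(y)\|$, there are thus a constant $c_1>0$ and a number $\kappa$ with $|\kappa|\le2\sigma$ such that
$$\langle u,\psi\rangle\ge\kappa+c_1\sigma\ \text{ on }\mathcal B,\qquad\langle u,\psi\rangle\le\kappa-c_1\sigma\ \text{ on }X^\mp.$$

Decompose a row of $W_L$ orthogonally as $\gamma e+\gamma'u+g'$. Its preactivation has the sign of $\gamma+\gamma'\langle u,\psi\rangle+\langle g',\psi\rangle$. By Lemma C.3(i) with $m=d$, Sudakov–Fernique and Markov's inequality,
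$$\sup_\Sigma|\langle g',\psi\rangle|\le C_1\sigma\sqrt{\log L}$$
with probability at least $1/2$.

Put $T=(C_1\sqrt{\log L}+2)/c_1$. Independently of $g'$, the event
$$\{T\le\gamma'\le T+1,\ |\gamma+\gamma'\kappa|\le\sigma\}$$
has probability at least $c\sigma e^{-(T+1)^2/2}$. When both events occur, the neuron is positive on $\mathcal B$ and negative on $X^\mp$. This happens with probability at least $L^{-C_2}$, where $C_2$ does not depend on $D$.

At most $CL^{2d}$ such balls cover all points that need a witness, and $n_L\ge cL^D$. Choose $D\ge C_2+1$. The conditional probability that some point has no witness is then at most $CL^{2d}e^{-cL}$. Lemma A.2 completes the proof of Theorem 2.3. ∎
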